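\documentclass[10pt,twoside]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\W{{\cal W}}
\def\D{{\cal D}}
\def\M{{\cal M}}
\def\S{{\bf S}}
\def\T{{\bf T}}
\def\e{{\sf e}}

\begin{document}

\title{Exponential moments of the maximum of a Dyck path: a proof by switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the maximum of a uniform Dyck path with $2n$ steps, divided by $\sqrt{2n}$. Khorunzhiy and Marckert proved that each of its exponential moments is bounded in $n$ and converges. This note gives a short proof, with the explicit bound $4e^{3\lambda+\lambda^2/2}$ for the moment of parameter $\lambda>0$. The bound comes from exchanging one segment between two paths, and requires no enumeration. The convergence then follows, as in the original proof, from Kaigh's invariance principle.
\end{abstract}

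\section{Introduction}

For $n\geq 1$, let $\W_{2n}$ be the set of walks $\S=(S_0,\dots,S_{2n})$ that start at $0$ and have steps $\pm1$. The Dyck paths form the subset
\[
\D_{2n}=\{\S\in\W_{2n}:\ \min\S\geq 0,\ S_{2n}=0\}.
\]
We write $\P^{(w)}_{2n}$ and $\P^{(d)}_{2n}$ for the uniform laws on $\W_{2n}$ and $\D_{2n}$, and $\E^{(w)}_{2n}$ and $\E^{(d)}_{2n}$ for the corresponding expectations. Set
\[
Q_n(\lambda)=\E^{(d)}_{2n}\left(\exp\left(\lambda\frac{\max\S}{\sqrt{2n}}\right)\right).
\]
Our purpose is to give a simple proof of the following result, which is the theorem of Khorunzhiy and Marckert \cite{KM} with an explicit constant.

\vskip 0.4cm
\noindent{\bf Theorem 1.} {\it Let $\lambda>0$, and let $\e$ be the normalized Brownian excursion. Then
\begin{equation}\label{conv}
\lim_{n\to\infty}Q_n(\lambda)=\E\left(\exp\left(\lambda\max_{t\in[0,1]}\e(t)\right)\right),
\end{equation}
and
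\begin{equation}\label{bound}
\sup_{n\geq1}Q_n(\lambda)\leq 4\,e^{3\lambda+\lambda^2/2}.
\end{equation}}
\vskip 0.2cm

In particular, the limit in (\ref{conv}) is finite. The uniform bound is written in \cite{KM} with the normalization $\sqrt n$, which amounts to replacing $\lambda$ by $\lambda\sqrt2$.

\subsection{Relations with earlier work}

The question comes from random matrix theory: the boundedness of $Q_n(\lambda)$ was taken for granted in estimates of high moments of Wigner matrices \cite{SS,So}. The proof in \cite{KM} turns the Dyck path into a bridge by the cycle lemma, cuts the bridge in two, and compares each half with a free walk by means of Stirling's formula.

Other routes are known. The exact law of $\max\S$ goes back to de Bruijn, Knuth and Rice \cite{BKR}. Grimme \cite{Gr} gave an elementary proof of the uniform bound, based on the reflection principle and a telescoping sum. The bound also follows from the much more general sub-Gaussian estimates of Addario-Berry, Devroye and Janson \cite{ADJ} for conditioned Galton--Watson trees, which rest on the cycle lemma and on local limit estimates.

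The difficulty is that a Dyck path is a walk conditioned on an event of probability of order $n^{-3/2}$. We replace this event, in one step, by an event of probability at least $1/2$. As a result, the proof of (\ref{bound}) needs no cycle lemma, no formula for Catalan or binomial numbers, and no Stirling or local limit estimate.

The two ideas involved are borrowed. Exchanging pieces of two paths at their meeting points is the device of Karlin and McGregor \cite{KMG}, Lindstr\"om \cite{Li}, and Gessel and Viennot \cite{GV}. Raising the boundary data of a conditioned path until the conditioning becomes harmless is a standard step in the study of line ensembles; see Corwin and Hammond \cite{CH} and, for Bernoulli walks, Dimitrov et al.\ \cite{DFF}. Lemma 2 below is a form of the monotonicity used in those works, where it is obtained by coupling Markov chains on sets of paths. The point of this note is that, for the maximum, a single exchange proves this monotonicity, and that the Theorem follows in a few lines.

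\section{Proof of the Theorem}

We begin by deducing (\ref{conv}) from (\ref{bound}), in the same way as \cite{KM}. Kaigh's invariance principle \cite{Ka} states that the simple random walk, conditioned to return to $0$ for the first time at time $2m$ and rescaled by $2m$ in time and $\sqrt{2m}$ in space, converges in distribution to $\e$ for the uniform topology. Take $m=n+1$. Deleting the first and last steps of this walk gives a uniform element of $\D_{2n}$ and lowers the maximum by $1$. Hence, under $\P^{(d)}_{2n}$, the variables $Z_n=\exp(\lambda\max\S/\sqrt{2n})$ converge in distribution to $\exp(\lambda\max\e)$. By (\ref{bound}), their second moments $Q_n(2\lambda)$ are bounded. The $Z_n$ are therefore uniformly integrable, and (\ref{conv}) follows.

Convergence in distribution gives no control of moments, and it is not used again. To prove (\ref{bound}), we compare the Dyck path first with a non-negative walk started higher, and then with a free walk.

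\subsection{From Dyck paths to non-negative walks}

\noindent{\bf Lemma 2.} {\it For every $n\geq1$, every even integer $a\geq0$ and every real $h$,
\[
\P^{(d)}_{2n}(\max\S\geq h)\ \leq\ \P^{(w)}_{2n}(a+\max\S\geq h\mid a+\min\S\geq0).
\]}

\noindent{\bf Proof.} Let $\M$ be the set of non-negative paths $\T=(T_0,\dots,T_{2n})$ that start at $a$ and have steps $\pm1$. The two sides of the inequality are the proportions $p$ and $q$ of paths with maximum at least $h$ in $\D_{2n}$ and in $\M$.

Take $(\S,\T)\in\D_{2n}\times\M$ with
\begin{equation}\label{before}
\max\T<h\leq\max\S.
\end{equation}
The difference $T_k-S_k$ is even, changes by at most $2$ at each step, and is non-negative at $k=0$ and at $k=2n$. So every time $k$ with $S_k>T_k$ lies between two times at which the paths meet. By (\ref{before}), this applies to any time at which $\S$ is maximal; in particular, the paths do meet.

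Exchange the portions of $\S$ and $\T$ between their first and last meeting times. The endpoints do not move, and we get a pair $(\S',\T')\in\D_{2n}\times\M$. The highest point of $\S$ now belongs to $\T'$. Moreover, $S'_k=T_k$ on the exchanged interval, and $S'_k=S_k\leq T_k$ outside it. Hence
\begin{equation}\label{after}
\max\S'<h\leq\max\T'.
\end{equation}

The new pair has the same meeting times as the old one, so a second exchange restores $(\S,\T)$. We have thus injected the pairs satisfying (\ref{before}) into the pairs satisfying (\ref{after}). This gives $p(1-q)\leq(1-p)q$, that is, $p\leq q$. \hfill$\Box$

\subsection{From non-negative walks to free walks}

We use the classical reflection inequality
\begin{equation}\label{refl}
\P^{(w)}_{2n}(\max\S\geq x)\leq2\,\P^{(w)}_{2n}(S_{2n}\geq x),\qquad x\in{\mathbb R}.
\end{equation}
It holds because, given the walk up to the first time $k$ with $S_k\geq x$, the sum of the remaining steps is non-negative with probability at least $1/2$.

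Choose $a=2\lceil\sqrt n\,\rceil$, so that $2\sqrt n\leq a\leq4\sqrt n\leq 3\sqrt{2n}$. By symmetry, (\ref{refl}) and Chebyshev's inequality,
\[
\P^{(w)}_{2n}(a+\min\S<0)\leq\P^{(w)}_{2n}(|S_{2n}|\geq a)\leq\frac{2n}{a^2}\leq\frac12.
\]
Removing the conditioning in Lemma 2 therefore costs at most a factor $2$. Using (\ref{refl}) once more, we obtain for every real $h$
\[
\P^{(d)}_{2n}(\max\S\geq h)\leq2\,\P^{(w)}_{2n}(a+\max\S\geq h)\leq4\,\P^{(w)}_{2n}(a+S_{2n}\geq h).
\]
Put $\theta=\lambda/\sqrt{2n}$, multiply by $\theta e^{\theta h}$, and integrate over $h\in{\mathbb R}$. Since $\cosh\theta\leq e^{\theta^2/2}$,
\[
Q_n(\lambda)\leq4\,\E^{(w)}_{2n}\left(e^{\theta(a+S_{2n})}\right)=4\,e^{\theta a}(\cosh\theta)^{2n}\leq4\,e^{3\lambda+\lambda^2/2}.
\]
This is (\ref{bound}), and Theorem 1 is proved. \hfill$\Box$

\end{document}
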